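# The Effect of Projection in Noisy Gradient Descent: A Pure Differential Privacy Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy Gradient Descent (NGD) is the standard method for training with Differential Privacy (DP). Since its noise is Gaussian, it is analyzed under approximate or Rényi DP, and optimal learning under pure DP has relied on other algorithms. However, on a bounded domain NGD also projects its weights. This paper shows that the projection makes the last iterate purely private. For Lipschitz convex losses, smooth or not, and polynomially small steps, the pure budget is within a constant factor of that of the exponential mechanism after any number of rounds, and this is tight. Consequently, unmodified NGD attains the optimal pure-DP excess risk in polynomially many rounds. For smooth convex losses and any stable step size, the privacy bound holds up to a logarithmic factor, which is necessary when the losses may change between rounds. For arbitrary clipped updates, the pure budget grows at most as the square root of the number of rounds.

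## I. Introduction

Models are often trained on data that must remain private. The usual method is Noisy Gradient Descent (NGD), in which each round averages the clients' gradients, adds Gaussian noise, and projects onto the feasible set [1], [2]. Its guarantees are stated in approximate Differential Privacy (DP) or in Rényi DP (RDP) of finite order [3]. Pure DP, which is RDP of infinite order, is stronger, and the Gaussian mechanism does not satisfy it.

There are two main routes to optimal or nearly optimal convex learning under pure DP. The first is the exponential mechanism [4], implemented by a walk on a grid [1] or by perturbing the output of an approximate sampler [5], [6]. The second takes an approximately private output, mixes it with a uniform distribution and adds Laplace noise, at a logarithmic loss in accuracy [7]. Simply using Laplace noise in NGD does not give the optimal rate [7]. For the Langevin diffusion, the continuous limit of NGD, the pure guarantee in [8] requires infinite running time. These works leave open whether NGD itself, stopped after finitely many rounds, is an optimal pure-DP algorithm.

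We focus on the case where only the last iterate is released. Amplification by iteration [9] gives bounds that stop growing with the number of rounds [10], with refinements to Gaussian DP [11] and to nonsmooth losses [12]. These analyses use only that the projection is nonexpansive and has bounded range. Their bounds are dimension-free and diverge with the Rényi order. Section IV-B shows that no dimension-free analysis can avoid this.

Our starting point is an observation of Kang et al. [13] on quantized federated learning. They computed the output law of a clipped and quantized scalar Gaussian directly, instead of invoking post-processing, and found that its budget at infinite order is finite. A related effect is known for Gaussian selection mechanisms with bounded queries [14].

In this paper, we apply this observation to the projection in NGD. We first prove that projecting onto any compact convex set makes one Gaussian step purely private. We then show that iteration amplifies this guarantee, although amplification by iteration is vacuous at infinite order when used alone. This gives pure budgets for arbitrary updates and for smooth convex losses (Theorem 2), and for the diffusion at every finite time (Theorem 3). Our main result, Theorem 4 with Corollary 1, answers the question above affirmatively. The optimal rate was already known. What is new is that NGD attains it with no modification.

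## II. System Model and Preliminary

This section describes the training model and collects the known facts that we use. Norms are Euclidean and logarithms are natural.

### A. Noisy Gradient Descent with Projection

Let $K\subset\mathbb R^d$ be compact and convex, with projection $\Pi$. In round $t$, client $i\in\{1,\dots,n\}$ supplies a Borel function $g_{t,i}:K\to\mathbb R^d$ of norm at most $L$. The weights are updated as

$$w_t=\Pi\big(\phi_t(w_{t-1})+\sigma Z_t\big),\qquad \phi_t(w)=w-\frac{\eta}{n}\sum_{i=1}^n g_{t,i}(w),\tag{1}$$

where the $Z_t$ are independent standard Gaussian vectors. Neighboring datasets differ in one client, and primes refer to the neighbor. Thus $\|\phi_t(w)-\phi_t'(w)\|\le\Delta:=2\eta L/n$.

Fix any number

$$R\ge\max\{\operatorname{diam}K,\ \eta L,\ \sigma\sqrt d\},\tag{2}$$

and define

$$\beta=\frac{2\eta}{\sigma^2},\qquad \kappa=\frac{\Delta R}{\sigma^2}=\frac{\beta LR}{n},\qquad \Gamma=d+\frac{\eta LR}{\sigma^2}=d+\frac{\beta LR}{2}.$$

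Besides the general model, we consider two special cases.

- *Nonexpansive updates.* Every $\phi_t$ is 1-Lipschitz on $K$, for every dataset. This holds for gradients of convex $M$-smooth losses when $\eta\le2/M$. The losses may change between rounds.
- *Fixed convex losses.* In every round, $g_{t,i}=g_i$ is a subgradient of a convex $L$-Lipschitz function $f_i$ on $\mathbb R^d$. No smoothness is assumed. We write $f=\frac1n\sum_i f_i$ and $g=\frac1n\sum_i g_i$.

In the second case, the exponential mechanism with density proportional to $e^{-\beta f}$ on $K$ is $2\kappa$-DP. Hence $\kappa$ is our benchmark.

### B. Rényi Differential Privacy

**Definition 1.** For $1<\alpha<\infty$, let $D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\mathbb E_\nu (d\mu/d\nu)^\alpha$. Let $D_1$ be the Kullback–Leibler divergence, and let $D_\infty(\mu\|\nu)=\sup_A\log(\mu(A)/\nu(A))$. The *pure budget* $\epsilon_\infty$ of an algorithm is the supremum of $D_\infty$ between its output laws on neighboring datasets. The algorithm is $\epsilon$-DP if $\epsilon_\infty\le\epsilon$.

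**Lemma 1 (composition [3] and amplification by iteration [9]).** Consider two runs of the recursion in (1), with arbitrary Borel maps, and let $1\le\alpha<\infty$.

(i) Suppose that they start at the same point, and that their maps differ in at most $k$ rounds, by at most $a$ in norm. Then their outputs satisfy $D_\alpha\le\alpha ka^2/(2\sigma^2)$.

(ii) Suppose that they last $k$ rounds, that the first noise is added to $m$ and $m'$ respectively, and that the later rounds use the same nonexpansive maps. Then $D_\alpha\le\alpha\|m-m'\|^2/(2k\sigma^2)$.

The next lemma is an optimized form of the probability preservation inequality of [3]. We write $\mu h=\int h\,d\mu$.

**Lemma 2.** Suppose that $D_\alpha(\mu\|\nu)\le\alpha\rho$ for all $\alpha>1$, that $h\ge0$ is bounded, and that $0<\sup h\le e^{\Lambda}\nu h$. Then $\log(\mu h/\nu h)\le2\sqrt{\rho\Lambda}$.

*Proof.* Normalize $\sup h=1$. Hölder's inequality gives $\mu h\le(e^{\alpha\rho}\nu h)^{1-1/\alpha}$, so $\log(\mu h/\nu h)\le\alpha\rho+\Lambda/\alpha$. If $\Lambda>\rho>0$, take $\alpha=\sqrt{\Lambda/\rho}$. If $\Lambda\le\rho$, use the trivial bound $\Lambda$. If $\rho=0$, then $\mu=\nu$. ∎

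### C. Reflected Langevin Diffusion

Call $F$ *admissible* if it is convex and $L$-Lipschitz on $\mathbb R^d$ and has a Lipschitz gradient. If $K$ has nonempty interior, the equation

$$dW_t=-\eta\nabla F(W_t)\,dt+\sigma\,dB_t-\mathbf n_t\,d\ell_t\tag{3}$$

has a unique strong solution in $K$ [15]. Here $B$ is a Brownian motion. The process $\ell$ starts at zero, is continuous and nondecreasing, and grows only when $W_t\in\partial K$, where $\mathbf n_t$ is an outer unit normal. The Markov semigroup $Q_t$ of (3) is symmetric for the inner product $\langle a,h\rangle_F=\int_K ah\,e^{-\beta F}dx$ [16], [17].

## III. Algorithm and Theoretical Analysis

### A. NGD with Last-Iterate Release

Alg. 1 is ordinary NGD. We assume exact arithmetic and that the intermediate weights remain hidden.

> **Algorithm 1: NGD with last-iterate release**
>
> 1. **Input:** $K$, $\eta$, $\sigma$, $T$, and a data-independent $w_0\in K$.
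> 2. For $t=1,\dots,T$: compute $\phi_t(w_{t-1})$, add $\sigma Z_t$, and project onto $K$ to obtain $w_t$.
> 3. **Output:** $w_T$.

Unless stated otherwise, all maps move points by at most $\eta L$. The noise is therefore added to a point of the convex set $K^+=\{m:\operatorname{dist}(m,K)\le\eta L\}$.

A *test function* is a bounded Borel function $h:K\to[0,\infty)$. A block of rounds maps $h$ to its expectation at the end of the block, viewed as a function of the starting point. This function is positive everywhere or zero everywhere, and we ignore the trivial second case. We write $\operatorname{osc}(h)=\log(\sup h/\inf h)$. Applying further rounds cannot increase it.

We compare two datasets by switching rounds from $\phi_t$ to $\phi'_t$ in stages. A stage *costs* $c$ if it changes $\log\mathbb E\,h(w_T)$ by at most $c$ in absolute value, for every test function. The sum of the costs bounds $\epsilon_\infty$. A bound that holds for every starting point applies to any block of rounds, by conditioning.

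### B. The Projected Gaussian Mechanism

Post-processing only gives $\epsilon_\infty\le\infty$ for a projected Gaussian. Following the approach of [13], we examine its output law directly.

**Lemma 3.** Let $u(m)=\mathbb E\,h(\Pi(m+\sigma Z))$ for a test function $h$. Then

$$\|\nabla\log u(m)\|\le\frac{\operatorname{diam}K+2\operatorname{dist}(m,K)+\sigma\sqrt d}{\sigma^2}.$$

In particular, $\log u$ is $(4R/\sigma^2)$-Lipschitz on $K^+$.

*Proof.* Let $\gamma$ be the density of $N(m,\sigma^2I)$, and let $\mathbb E_*$ denote expectation under the density $h(\Pi y)\gamma(y)/u(m)$. Then $\nabla\log u(m)=\mathbb E_*(y-m)/\sigma^2$. Put $V=y-\Pi y$ and $\delta=\operatorname{dist}(m,K)$.

For $0<\lambda\le1$, define the Lipschitz map $\Psi_\lambda y=\lambda y+(1-\lambda)\Pi y$. It satisfies $\Pi\Psi_\lambda=\Pi$. Monotonicity of $\Pi$ gives $\|\Psi_\lambda y-\Psi_\lambda y'\|\ge\lambda\|y-y'\|$. Hence $\Psi_\lambda$ is injective, and its Jacobian is at least $\lambda^d$ almost everywhere. By change of variables,

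$$J(\lambda):=\lambda^d\int h(\Pi y)\,\gamma(\Psi_\lambda y)\,dy\le u(m)=J(1).$$

The left derivative of $J$ at $1$ is therefore nonnegative. The Gaussian tails justify differentiating under the integral, which yields

$$\mathbb E_*\langle V,y-m\rangle\le\sigma^2d.$$

Since $\langle V,\Pi y-\Pi m\rangle\ge0$, we have $\langle V,y-m\rangle\ge\|V\|^2-\delta\|V\|$. So $v=\mathbb E_*\|V\|$ satisfies $v^2-\delta v\le\sigma^2d$, and $v\le\delta+\sigma\sqrt d$. Finally, $\|y-m\|\le\|V\|+\operatorname{diam}K+\delta$. ∎

With this one-step bound, we obtain amplification by iteration at infinite order.

**Theorem 1.** Run $\tau\ge1$ rounds, where the first noise is added to $m\in K^+$ and the later maps are nonexpansive. Let $u_\tau(m)$ be the expectation of a test function at the output. Then

$$|\log u_\tau(m)-\log u_\tau(m')|\le\frac{9R\,\|m-m'\|}{\tau\sigma^2}\qquad(m,m'\in K^+).$$

In particular, $\tau$ nonexpansive rounds map every test function to one with $\operatorname{osc}\le9R^2/(\tau\sigma^2)$.

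*Proof.* We use induction on $\tau$. Lemma 3 covers $\tau=1$. For $\tau\ge2$, let $a=\lfloor\tau/2\rfloor$ and $b=\lceil\tau/2\rceil$, so that $ab\ge2\tau^2/9$. By induction, the last $b$ rounds produce a test function with $\operatorname{osc}\le9R^2/(b\sigma^2)$. Apply Lemma 1(ii) to the first $a$ rounds, and then Lemma 2. The log-ratio is at most

$$2\sqrt{\frac{\|m-m'\|^2}{2a\sigma^2}\cdot\frac{9R^2}{b\sigma^2}}=\sqrt{\frac{18}{ab}}\;\frac{R\|m-m'\|}{\sigma^2}\le\frac{9R\|m-m'\|}{\tau\sigma^2}.\qquad∎$$

Theorem 1 removes the factor $\alpha$ from the Rényi mixing bound $\alpha R^2/(2\tau\sigma^2)$ for the projected Langevin algorithm [18]. For reversible diffusions, bounds of this type follow from Wang's Harnack inequality [19]. The chain (1) need not be reversible.

### C. Privacy Budget without a Small-Step Assumption

Summing Theorem 1 over the rounds gives a harmonic series. We next improve both ends of this sum. Define

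$$\tau_0=\max\Big\{1,\Big\lfloor\frac{R^2}{\sigma^2\Gamma}\Big\rfloor\Big\},\qquad N=\Big\lceil\frac{9R^2}{\sigma^2}\Big\rceil.$$

By (2),

$$\tau_0\eta L\le R,\qquad\tau_0\sigma^2d\le R^2,\qquad\frac12\le\frac{\tau_0\sigma^2\Gamma}{R^2}\le2,\qquad N\sigma^2\le10R^2.\tag{4}$$

**Lemma 4 (final rounds).** Let $T\le\tau_0$ and $\|\phi_t(w)-\phi_t'(w)\|\le a$ for all $t$ and $w$. Switching all $T$ rounds costs $321aR/\sigma^2$. It costs $71aR/\sigma^2$ if the primed maps are nonexpansive. Moreover, any $\tau_0$ rounds map every test function to one with

$$\operatorname{osc}\le160\,\Gamma.\tag{5}$$

*Proof.* Let $h_\tau$ be the image of $h$ under the last $\tau$ primed rounds. Suppose for now that each $h_\tau$ is within a factor $e^{\pm\zeta\Gamma}$ of a function $\tilde h_\tau$ whose logarithm is $9R/(\tau\sigma^2)$-Lipschitz on $K$.

Let $p_\tau$ be the expectation of $h$ when exactly the last $\min\{\tau,T\}$ rounds are primed. Lemma 3 gives $|\log(p_1/p_0)|\le4aR/\sigma^2$.

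Now let $\tau<T$ be a power of two. Both $p_\tau$ and $p_{2\tau}$ are expectations of $h_\tau(w_{T-\tau})$, under runs that differ in at most $\tau$ rounds. Put $\Lambda=\log(\sup h_\tau/\min\{p_\tau,p_{2\tau}\})$. Lemmas 1(i) and 2 give

$$\Big|\log\frac{p_{2\tau}}{p_\tau}\Big|\le\frac{aR}{\sigma^2}\sqrt{\frac{2\tau\sigma^2\Lambda}{R^2}}.\tag{6}$$

We claim that

$$\frac{\tau\sigma^2}{R^2}(\Lambda-2\zeta\Gamma)\le13\,(\tau/T)^{1/4}.\tag{7}$$

The left side is always at most $9$, which proves (7) for $\tau>T/4$. Otherwise let $k=\lfloor\sqrt{\tau T}\rfloor$, so that $\sqrt{\tau T}/2\le k\le T-\tau$. In either run, condition on $w_{T-\tau-k}=x$. Let $x^*$ maximize $\tilde h_\tau$, and consider the auxiliary chain

$$X_0=x,\qquad X_j=\Pi\big(X_{j-1}+(x^*-x)/k+\sigma Z_j\big).$$

The points $x+j(x^*-x)/k$ lie in $K$. Hence the mean squared distance of $X_j$ from them grows by at most $\sigma^2d$ per step. By (4),

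$$\mathbb E\|X_k-x^*\|\le\sigma\sqrt{kd}\le R\sqrt{k/T}.$$

By Lemma 1(i) and (4), the divergence $D_1$ of the auxiliary chain from the true one is at most $k(R/k+\eta L)^2/(2\sigma^2)\le2R^2/(k\sigma^2)$. The Donsker–Varadhan inequality $\log\nu h\ge\mu\log h-D_1(\mu\|\nu)$ now gives

$$\log\mathbb E\,\tilde h_\tau(w_{T-\tau})\ge\log\tilde h_\tau(x^*)-\frac{9R^2}{\tau\sigma^2}\sqrt{\frac kT}-\frac{2R^2}{k\sigma^2}.$$

So the left side of (7) is at most $9\sqrt{k/T}+2\tau/k\le13(\tau/T)^{1/4}$, as claimed.

By (4), we also have $\tau\sigma^2\Gamma/R^2\le2\tau/T$. Over powers of two below $T$, $\sum(\tau/T)^{1/8}<13$. Summing (6), the total cost is at most

$$\big(4+13\sqrt{26+8\zeta}\big)\,aR/\sigma^2.$$

If the primed maps are nonexpansive, Theorem 1 allows $\zeta=0$, which gives the constant $71$. Apply this case with identity maps as the primed maps and $a=\eta L$. It shows that the image of $h$ under any $\tau\le\tau_0$ rounds is within $e^{\pm71\Gamma}$ of its image under $\tau$ identity rounds. Hence $\zeta=71$ is always allowed, which gives the constant $321$. The same comparison bounds the oscillation after $\tau_0$ rounds by $142\Gamma+9R^2/(\tau_0\sigma^2)\le160\Gamma$. ∎

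The early rounds are handled by a Doeblin argument, as in amplification by mixing [20].

**Lemma 5 (early rounds).** Let $k\sigma^2\le12R^2$. Suppose that, on either dataset, any $k$ consecutive rounds map every test function to one with $\operatorname{osc}\le b$. Once the last $k$ rounds are primed, switching all earlier rounds costs $2e^b(e^b-1)\kappa$.

*Proof.* The kernel $U$ of a block of $k$ rounds satisfies $U(x,\cdot)\ge e^{-b}U(x',\cdot)$. It therefore contracts total variation by the factor $1-e^{-b}$. By Lemma 1(i) and Pinsker's inequality, switching a block of at most $k$ rounds adds at most $\Delta\sqrt k/(2\sigma)\le2\kappa$ in total variation.

Split the early rounds into blocks, with the incomplete block first. A geometric sum shows that the two laws of $w_{T-k}$ are within $2e^b\kappa$ in total variation. For a test function with $\operatorname{osc}\le b$, the ratio of the two expectations is then at most $1+2e^b(e^b-1)\kappa$. ∎

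**Theorem 2.** For arbitrary updates, including clipped gradients of nonconvex losses, Alg. 1 satisfies

$$\epsilon_\infty\le321\,\kappa+\frac{18\Delta\sqrt{T\Gamma}}{\sigma}.\tag{8}$$

For nonexpansive updates, it satisfies

$$\epsilon_\infty\le\kappa\min\{9+9\log T,\ 108+9\log\Gamma\}.\tag{9}$$

*Proof.* For (8), the last $\min\{T,\tau_0\}$ rounds cost $321\kappa$. By (5) and Lemmas 1(i) and 2, the other rounds cost $2\sqrt{160\Gamma\cdot T\Delta^2/(2\sigma^2)}$.

For (9), Theorem 1 shows that switching the $\tau$-th round from the end costs $9\kappa/\tau$. Summing gives the first bound. For the second bound, we use three stages, omitting any that are empty.

1. The last $\tau_0$ rounds cost $71\kappa$, by Lemma 4.
2. The rounds with $\tau_0<\tau\le N$ cost $9\kappa\log(N/\tau_0)\le9\kappa\log(20\Gamma)$.
3. The remaining rounds cost $10\kappa$, by Theorem 1 and Lemma 5 with $k=N$ and $b=1$. ∎

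### D. Privacy Budget for Fixed Convex Losses

We now remove both the logarithm and the smoothness assumption. For this we pass to the diffusion (3), whose symmetry lets us reverse time. The following coupling is a high-probability version of an argument of Lehec [17].

**Lemma 6.** Let the losses be fixed and convex, and let $K$ contain a ball of radius $r$. Let $F$ be admissible with $|F-f|\le\eta L^2$. Let $A\ge1$, $m\sigma^2\le AR^2$ and $z\ge\Gamma$. From any common starting point, (1) and (3) can be coupled so that, with probability at least $1-2e^{-z}$,

$$\|w_m-W_m\|\le C_A\,zR\,(\sigma R/r^2)^{1/4}.$$

Here and below, $C_A$ denotes constants depending only on $A$.

*Proof.* Take $Z_{k+1}=B_{k+1}-B_k$, and let

$$\omega=\eta L+\sigma\max_{k<m}\ \sup_{k\le t\le k+1}\|B_t-B_k\|.$$

For $t\in[k,k+1]$, put $V_t=W_t-w_k+(t-k)\eta g(w_k)-\sigma(B_t-B_k)$. Then $\|V_t-(W_t-w_k)\|\le\omega$, and $V$ has bounded variation, with

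$$dV_t=-\eta\big(\nabla F(W_t)-g(w_k)\big)dt-\mathbf n_t\,d\ell_t.$$

Convexity gives $\langle W_t-w_k,\mathbf n_t\rangle\ge0$ and

$$\langle W_t-w_k,\nabla F(W_t)-g(w_k)\rangle\ge(F-f)(W_t)-(F-f)(w_k)\ge-2L\omega.$$

Hence $d\|V_t\|^2\le2\omega(4\eta L\,dt+d\ell_t)$. At $t=k$, we have $V_t=W_k-w_k$. At $t=k+1$, the projection gives $\|W_{k+1}-w_{k+1}\|\le\|V_t\|$. Summing over $k$,

$$\|W_m-w_m\|^2\le2\omega\,(4m\eta L+\ell_m).\tag{10}$$

Let $x_0$ be the center of the ball, so that $\langle W_t-x_0,\mathbf n_t\rangle\ge r$. Itô's formula for $\|W_t-x_0\|^2$ gives

$$2r\ell_m\le R^2+m(\sigma^2d+2\eta LR)+2\sigma\int_0^m\langle W_t-x_0,dB_t\rangle.$$

The integral has quadratic variation at most $mR^2$, so it is at most $R\sqrt{2mz}$ except with probability $e^{-z}$. In that case $4m\eta L+\ell_m\le C_AzR^2/r$.

By the reflection principle and a union bound, except with probability $e^{-z}$,

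$$\omega\le\eta L+\sigma\sqrt{2d\,(z+\log(2dm))}\le C_Az\sqrt{\sigma R}.$$

The last step uses $d\le z$, $\eta L\le\sigma^2z/R$, $\sigma\le R$ and $m\le AR^2/\sigma^2$. Substituting both bounds in (10) completes the proof. ∎

**Theorem 3.** Let $K$ have nonempty interior, and let $F,F'$ be admissible with $\|\nabla F-\nabla F'\|\le2L/n$. For every $t>0$ and every test function $h$,

$$Q_th\le e^{16\kappa}Q'_th\qquad\text{and}\qquad\operatorname{osc}(Q_th)\le\frac{9R^2}{t\sigma^2}.$$

Thus the reflected Langevin diffusion is $16\kappa$-DP at every finite time.

*Proof.* Both claims are inequalities between measures, so we may take $h$ continuous. Let $U=Q_{t/2}$ and $U'=Q'_{t/2}$.

Consider NGD on $F$ or $F'$ with step size $\eta t/(2k)$ and noise variance $\sigma^2t/(2k)$. This rescaling preserves $\kappa$ and $\Gamma$. For large $k$, the maps are nonexpansive and (2) holds. By Lemma 6, the image of a continuous function under $k$ such rounds converges uniformly, as $k\to\infty$, to its image under $U$ or $U'$. So $U$ and $U'$ preserve continuity, and compositions converge as well. The second claim now follows from Theorem 1.

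Also by Theorem 1, switching the first $k$ of $2k$ rounds costs $9\kappa\sum_{\tau=k+1}^{2k}1/\tau\le7\kappa$. In the limit, for continuous $a,h\ge0$,

$$UUh\le e^{7\kappa}U'Uh,\qquad UU'a\le e^{7\kappa}U'U'a.$$

Symmetry turns the second half of the run into a first half, in the spirit of the forward–backward decomposition of [21]. Add a constant to $F'$ so that $0\le\beta(F'-F)\le2\kappa$ on $K$. Then

$$\begin{aligned}
\langle a,UUh\rangle_{F'}&\le e^{7\kappa}\langle a,U'Uh\rangle_{F'}=e^{7\kappa}\langle U'a,Uh\rangle_{F'}\\
&\le e^{7\kappa}\langle U'a,Uh\rangle_{F}=e^{7\kappa}\langle UU'a,h\rangle_F\\
&\le e^{14\kappa}\langle U'U'a,h\rangle_F\le e^{16\kappa}\langle U'U'a,h\rangle_{F'}=e^{16\kappa}\langle a,U'U'h\rangle_{F'}.
\end{aligned}$$

Since $a$ is arbitrary, $UUh\le e^{16\kappa}U'U'h$ almost everywhere. By continuity, this holds on all of $K$. ∎

We can now state the main result.

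**Theorem 4.** There is a universal constant $c\in(0,1)$ with the following property. Let the losses be fixed and convex, let $K$ contain a ball of radius $r$, and suppose that

$$\sigma\le c\,\frac{r^2}{R}\Big(\frac{\min\{\kappa,1\}}{\Gamma}\Big)^{12}.\tag{11}$$

Then Alg. 1 satisfies $\epsilon_\infty\le470\,\kappa$ for every $T\ge1$.

For fixed $\beta$, neither $\kappa$ nor $\Gamma$ depends on the step size. So (11) only requires $\eta=\beta\sigma^2/2$ to be polynomially small.

*Proof.* Let $P$ and $P'$ be the one-round kernels. Put $\kappa_0=\min\{\kappa,1\}/4$ and $\theta=(\kappa_0/(108\Gamma))^2$. For small $c$, (4) and (11) give $\theta\tau_0\ge1$. Let $H$ be either $P^{2\tau_0}h$ or $(P')^{2\tau_0}h$. By (5), $\operatorname{osc}(H)\le160\Gamma$.

*Step 1: $H$ is nearly continuous.* We show that

$$H(x)\le e^{\kappa_0}H(x')\qquad\text{whenever }\|x-x'\|\le\theta R.\tag{12}$$

Let $k=\lceil\theta\tau_0\rceil\le\min\{\tau_0,2\theta\tau_0\}$. The last $2\tau_0-k$ rounds produce a test function with $\operatorname{osc}\le160\Gamma$. We change the first $k$ rounds in three moves: replace their maps by the identity, move the starting point from $x$ to $x'$, and restore the maps. By Lemma 1 and (4), each move has $D_\alpha\le\alpha\rho$, where

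$$\rho=\max\Big\{\frac{k\eta^2L^2}{2\sigma^2},\ \frac{\theta^2R^2}{2k\sigma^2}\Big\}\le2\theta\Gamma.$$

Lemma 2 bounds the total log-ratio by $6\Gamma\sqrt{320\,\theta}\le\kappa_0$.

*Step 2: comparison with the diffusion.* Convolve $f$ and $f'$ with the same smooth probability density supported in the ball of radius $\eta L$ about the origin. The resulting $F$ and $F'$ satisfy the hypotheses of Lemma 6 and Theorem 3.

Apply Lemma 6 with $A=10$ and $z=160\Gamma+\log(2/\kappa_0)=O(\Gamma/\kappa_0)$. For small $c$, (11) gives

$$\Pr\big[\|w_m-W_m\|>\theta R\big]\le\kappa_0e^{-160\Gamma}\qquad(m\le N).$$

This event contributes at most $\kappa_0\inf H$ to the expectation of $H$ under either process. Outside it, (12) applies. Since $e^{\kappa_0}+\kappa_0\le e^{2\kappa_0}$,

$$e^{-2\kappa_0}Q_mH\le P^mH\le e^{2\kappa_0}Q_mH\qquad(m\le N),\tag{13}$$

and likewise for $P'$ and $Q'$. Together with Theorem 3, this gives, on either dataset,

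$$\operatorname{osc}(P^{N+2\tau_0}h)\le1+4\kappa_0\le2.\tag{14}$$

*Step 3: switching.* We again use three stages.

1. The last $\min\{T,2\tau_0\}$ rounds cost $321\kappa+36\kappa$, by (8) and (4).
2. If $T>2\tau_0$, the preceding $\min\{T-2\tau_0,N\}$ rounds cost $16\kappa+4\kappa_0\le17\kappa$, by (13) and Theorem 3.
3. Any remaining rounds cost $95\kappa$, by (14) and Lemma 5 with $k=N+2\tau_0$ and $b=2$.

The total is less than $470\kappa$. ∎

**Corollary 1 (optimal excess risk).** Let the losses be fixed and convex, let $K$ have diameter $R$ and contain a ball of radius $r$, and let $0<\epsilon\le1$. Set $\beta=n\epsilon/(470LR)$, choose $\sigma$ with equality in (11), and set $\eta=\beta\sigma^2/2$. Then Alg. 1 is $\epsilon$-DP for every $T$. For $T\ge12R^2/\sigma^2$, a threshold polynomial in $n$, $d$, $1/\epsilon$ and $R/r$,

$$\mathbb E f(w_T)-\min_K f\le\frac{2e^2d}{\beta}=O\Big(\frac{dLR}{n\epsilon}\Big).$$

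*Proof.* Condition (11) implies $\sigma\le R/\Gamma$, which gives both (2) and $\eta L^2/2\le1/\beta$. Privacy follows from Theorem 4.

Let $w^*$ minimize $f$ on $K$, and let $h=f-f(w^*)$. The usual subgradient inequality reads

$$\mathbb E\|w_{t+1}-w^*\|^2\le\mathbb E\|w_t-w^*\|^2-2\eta\,\mathbb E h(w_t)+\eta^2L^2+\sigma^2d.$$

Averaging over $t\ge T$ gives $\inf_{k\ge0}\mathbb Eh(w_{T+k})\le\eta L^2/2+d/\beta\le2d/\beta$. By (14), for every $k\ge0$,

$$\mathbb Eh(w_T)\le e^2\inf_K P^Th\le e^2\,\mathbb Eh(w_{T+k}).\qquad∎$$

The excess risk is also trivially at most $LR$. This matches the worst-case lower bound $\Omega(LR\min\{1,d/(n\epsilon)\})$ for all $\epsilon$-DP algorithms [1].

## IV. Evaluation of the Privacy Budget

In this section, we test the upper bounds on three instances with linear losses. The events that determine a pure budget can be too rare to simulate, so we evaluate them analytically.

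### A. Effect of the Number of Rounds

**Proposition 1.** For all parameters with $R\ge\max\{\eta L,\sigma\sqrt d\}$, there are fixed linear losses and a set $K$ with $\operatorname{diam}K\le R$ and $r=R/4$ such that $\epsilon_\infty\ge\kappa/2$ for every $T\ge1$.

*Proof.* Let $K$ be the product of $[0,R/2]$ and a ball of radius $R/4$ in $\mathbb R^{d-1}$. One client has loss $\mp L$ times the first coordinate, and the others have zero loss. The first coordinate $X_t$, started at $0$, is a clipped walk. Its increment densities satisfy $\gamma_+(\xi)=e^{\Delta\xi/\sigma^2}\gamma_-(\xi)$. We claim that

$$\Pr\nolimits_+[X_t\ge a]\ge e^{\Delta a/\sigma^2}\Pr\nolimits_-[X_t\ge a]\qquad\text{for all real }a.$$

This is trivial if $t=0$, $a\le0$ or $a>R/2$. Otherwise it follows by induction from

$$\Pr\nolimits_\pm[X_t\ge a]=\int\gamma_\pm(\xi)\Pr\nolimits_\pm[X_{t-1}\ge a-\xi]\,d\xi.$$

Taking $a=R/2$ proves the proposition. ∎

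Hence the worst-case budget in Theorem 4 is $\Theta(\beta LR/n)$ for every number of rounds.

### B. Effect of the Dimension

**Proposition 2.** In every dimension, there are fixed linear losses and a set $K$ of diameter $\Delta/2$ such that $\epsilon_\infty\ge\Delta\sqrt d/(3\sigma)$ for every $T\ge1$.

*Proof.* Let $a=\Delta/(2\sqrt d)$ and $K=[0,a]^d$. One client moves every coordinate by $-a$ per round in one dataset and by $+a$ in the other. The other clients have zero loss.

In the first dataset, $\Pr[w_T=0]\ge2^{-d}$. In the second, with $\Phi$ the standard normal distribution function,

$$\Pr[w_T=0]\le\Phi(-a/\sigma)^d\le2^{-d}e^{-\sqrt{2/\pi}\,ad/\sigma},$$

because the normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$. Taking the ratio proves the claim. ∎

So the term $\sigma\sqrt d$ in (2) is necessary, and no analysis that is uniform in the dimension can give a finite pure budget.

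### C. Effect of Changing Losses

**Proposition 3.** There are one-dimensional instances with nonexpansive updates, $\kappa=1$ and $\Gamma\to\infty$, for which $\epsilon_\infty=\Omega(\log\Gamma)$.

*Proof.* For a large integer $J$, take $K=[0,1]$, $w_0=1$, $R=\eta L=1$, $\sigma^2=2^{-J-3}$ and $n=2^{J+4}$. Then $\kappa=1$ and $\Gamma=1+2^{J+3}$.

Number the rounds backward from the end. Split them into stages $i=1,\dots,J$ of lengths $2^i$, ending at $t_1<\dots<t_J=T$. Note that $T\sigma^2\le1/4$. In rounds $t_i$, the clients common to both datasets move the weight by $-1/2$ in total, and otherwise they do nothing. The remaining client moves it by $0$ per round in the first dataset and by $\sigma^2/2$ in the second.

Let $\xi_k$ be the noise plus this client's move in round $k$, and let $S_k=\xi_1+\dots+\xi_k$. As in Siegmund duality [22], define

$$a_k=1-S_k+\tfrac12\,\#\{i:t_i\le k\}.$$

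Let $k^*$ be the first $k$ with $a_k\notin(0,1]$, or $T$ if there is none. Undoing the rounds one at a time shows that the event $E=\{w_T=1\}$ equals $\{a_{k^*}\le1\}$.

We work under the first dataset. Put $\lambda_i=2^{J-i}$ and $\lambda=\sum_i\lambda_i$. The event $E$ occurs if, within every stage, all partial sums are nonnegative and the total is at least $1/2$. In stage $i$, the total is at least $1/2$ with probability $\Phi(-\sqrt{2\lambda_i})$. When it is, some cyclic shift of the $2^i$ increments has nonnegative partial sums. Hence

$$\Pr[E]\ge\prod_i2^{-i}\,\Phi\big(-\sqrt{2\lambda_i}\big)\ge e^{-\lambda-O(J^2)}.$$

Suppose that $a_{k^*}\le0$ with $k^*$ in stage $j$. Then $S_{t_i}\ge i/2$ for $i<j$, and $S_{k^*}\ge(j+1)/2$. Consider the mean-one exponential martingale that weights the increments of stage $i$ by $4\lambda_i$. Stage $i$ contributes $\lambda_i$ to its compensator. Summation by parts shows that its logarithm at $k^*$ is at least

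$$\sum_{i<j}2\lambda_i+4\lambda_j-\sum_{i\le j}\lambda_i\ge\lambda+\lambda_j.$$

By Ville's inequality, this happens with $j\le J/2$ with probability at most $\exp(-\lambda-2^{J/2})$. For large $J$, that is at most $\Pr[E]/2$.

On the rest of $E$, we have $S_{k^*}\ge J/4$. The likelihood ratio of the second dataset to the first at the stopping time $k^*$ is $\exp(S_{k^*}/2-k^*\sigma^2/8)$. Therefore $\epsilon_\infty\ge J/8-1/32-\log2$. ∎

Hence the logarithm in (9) cannot be removed in general.

## V. Conclusions

This paper showed that the projection in NGD turns Gaussian noise into a pure privacy guarantee. For Lipschitz convex losses and polynomially small steps, the budget matches that of the exponential mechanism up to constants at every round, so unmodified NGD is an optimal pure-DP learner. We did not optimize the constants or the exponent in (11), and we claim no gain in running time. For fixed smooth losses with large steps, our upper and lower bounds still differ by a factor $O(1+\log\Gamma)$.
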